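# The Price of Robustness for Committed Minorities in Networks with Coevolving Actions and Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raineri, Ye, and Zino studied the smallest committed minority that reverses a consensus of coevolving actions and opinions, with exactly specified parameters. We determine how far their guarantees extend when the weight $\beta$ of opinions is known only to within $\varepsilon$. We treat action control and joint control, with a fixed common action weight $\lambda\in(0,1)$. The price of robustness is the extra fraction of the population that must be controlled, averaged over nominal values of $\beta$ in a fixed compact subinterval of $(0,1)$. Over networks with an unweighted influence layer and an arbitrary communication layer, we prove that the worst-case price has exact order
$$\frac{\ln\ln\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}.$$
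We also find its exact order for integer influence weights up to $\Delta$; it is constant once $\Delta\ge1/\varepsilon$. The upper bound is achieved by an efficient randomized algorithm. The lower bound comes from large networks with two undirected layers, on which the size of the minimal control set follows a prescribed pattern in $\beta$. Finally, deciding whether a given committed minority succeeds for every $\beta$ in an interval is coNP-complete.

## I. Introduction

Whether a community abandons an established practice depends both on what its members see others do and on what they hear others say. The coevolutionary model of [2], [3] describes the two channels together. Individuals observe binary actions on an influence layer and exchange continuous opinions on a communication layer. A parameter $\beta$ sets the weight of opinions in each decision.

Raineri, Ye, and Zino [1] introduced a committed minority into this model. They showed that its success can be decided in polynomial time and that finding a smallest successful minority is NP-complete. They also adapted the search method of [5] to the latter task. For the complete graph, they derived closed-form conditions and charted the critical mass as a function of the parameters. These results, like the later ones on control by broadcasting [4], take the parameters as given. However, $\beta$ describes a psychological trait and can only be estimated. One would hope that a small error in $\beta$ can be absorbed by a comparably small enlargement of the minority, at least for most values of $\beta$.

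Parameter errors have been studied for influence maximization in stochastic cascade models. He and Kempe [7] exhibit instability at a percolation threshold, and robust seed selection is computationally hard [8], [9]. Kalimeris, Kaplun, and Singer [9] prove a tight Lipschitz bound that grows with the size of the network. Instability at one critical value says nothing about typical values, and a size-dependent bound says little about large populations. We know of no earlier size-independent bound, upper or lower, on the average cost of a parameter error for the problem of [1].

Our contribution has three parts. All concern action control and joint control, with a common action weight $\lambda\in(0,1)$ and with $\beta$ in a compact subinterval of $(0,1)$. First, we show that, if the influence weights are bounded integers, every successful minority can be made robust at an average cost per individual that vanishes with the error, uniformly over networks. Second, we construct networks on which our extremely slow rate is attained up to a constant factor. Without a bound on the influence weights, the cost need not vanish at all. Third, we show that the polynomial-time test of [1] cannot be extended from one value of $\beta$ to an interval of values, unless P = NP.

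Several tools come from earlier work. Describing cascades by cohesive sets and activation orders is standard [10], [5], [11], and so is describing equilibrium opinions by random walks [12]. The upper bound combines the sampling argument for hypergraph transversals [13] with a repeated squaring of scales, familiar from sums of unit fractions [14]. The lower bound uses the long code [15], the noise test [16], and the Friedgut–Kalai–Naor theorem [17], together with a random construction in the spirit of [13].

Section II presents the model and the problems. Section III states the main theorem and two properties of the dynamics. Sections IV and V give the upper and lower bounds, Section VI treats verification on an interval, and Section VII concludes. The longer proofs are in the Appendix.

## II. Model and Problem Statement

*Notation.* We write $|\cdot|$ for the cardinality of a finite set and for the Lebesgue measure of a set of reals. Constants $c_1,c_2,\dots$ are positive. They, and the constants in $O(\cdot)$, depend only on the quantities $\lambda$ and $J$ fixed below.

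### A. Controlled coevolutionary model

Each individual $i\in\mathcal V=\{1,\dots,n\}$ has an action $x_i(t)\in\{-1,+1\}$ and an opinion $y_i(t)\in[-1,1]$. We call $i$ *on* if $x_i=+1$ and *off* otherwise. A network $\mathcal G$ consists of two irreducible stochastic matrices, $A$ (influence layer) and $W$ (communication layer). Self-loops are allowed, as in [1]. A layer is *undirected* if its matrix is obtained by normalizing the rows of a symmetric matrix.

Fix $\lambda\in(0,1)$, and let $\beta_i\in(0,1)$. An individual who revises at time $t$ computes
$$\delta_i=2\beta_i(1-\lambda)\sum_jw_{ij}y_j(t)+(1-\beta_i)\sum_ja_{ij}x_j(t).$$
The new action is the sign of $\delta_i$, with no change if $\delta_i=0$. The new opinion is
$$y_i(t+1)=(1-\lambda)\sum_jw_{ij}y_j(t)+\lambda x_i(t+1).\tag{1}$$

**Assumption 1 (Controlled dynamics).** Everyone revises at least once in every time window of some fixed length. Given $\mathcal C\subseteq\mathcal V$, either the actions of its members are held at $+1$ (*action control*), or both their actions and their opinions are (*joint control*). All uncontrolled variables start at $-1$.

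Under action control, a controlled individual uses the imposed action in (1), as in the equilibrium equations [1, Eq. (9)]. Every statement below holds for each of the two types of control.

We call $\mathcal C$ *effective* if all individuals are on from some time onward. It is effective *at $\beta$* if this holds when $\beta_i=\beta$ for all $i$. The minimal control set problem of [1] asks for
$$m(\beta)=\min\{|\mathcal C|:\mathcal C\text{ is effective at }\beta\}.$$

### B. Uncertain opinion weights and problem statement

Fix $J=[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+<1$. Put $\varepsilon_0=\frac12\min\{\beta_-,1-\beta_+\}$ and $\bar J=[\beta_--\varepsilon_0,\beta_++\varepsilon_0]$. Throughout, $0<\varepsilon\le\varepsilon_0$.

A set is *$\varepsilon$-robust at $\beta$* if it is effective whenever $|\beta_i-\beta|\le\varepsilon$ for all $i$. Let $m_\varepsilon(\beta)$ be the least size of such a set.

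**Problem 1 (Price of robustness).** Determine how large the following quantity can be:
$$\Pi_\varepsilon(\mathcal G)=\frac1{|J|}\int_J\frac{m_\varepsilon(\beta)-m(\beta)}{n}\,d\beta .$$

Remark 1 explains why an average is needed. The answer depends on the resolution of the influence weights. For an integer $\Delta\ge1$, let $\mathscr N_\Delta$ be the class of networks with
$$a_{ij}=\hat a_{ij}/d_i,\qquad \hat a_{ij}\in\{0,1,\dots,\Delta\},\qquad d_i=\sum_j\hat a_{ij}.$$
The size, the degrees, and $W$ are unrestricted. In particular, $\mathscr N_1$ consists of all networks with an unweighted influence layer.

**Problem 2 (Effectiveness on an interval).** Given a network with rational weights and a set $\mathcal C$, decide whether $\mathcal C$ is effective at every $\beta\in J$.

## III. Main Result and Properties of the Controlled Dynamics

Define
$$\psi(\varepsilon,\Delta)=\frac{\ln\ln\Lambda}{\ln\Lambda},\qquad \Lambda=16+\frac{\ln(1/\varepsilon)}{\ln(2\Delta)}.$$

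**Theorem 1.** Under Assumption 1, for all $\Delta\ge1$ and $0<\varepsilon\le\varepsilon_0$,
$$c_1\psi(\varepsilon,\Delta)\le\sup_{\mathcal G\in\mathscr N_\Delta}\Pi_\varepsilon(\mathcal G)\le c_2\psi(\varepsilon,\Delta).$$
The lower bound holds even if both layers are undirected, the influence layer is loopless with degrees $O(1)$, and all the $\beta_i$ have the same error.

**Corollary 1.** On $\mathscr N_1$, the worst-case price has order $\ln\ln\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ as $\varepsilon\to0$. On $\mathscr N_\Delta$ with $\Delta\ge1/\varepsilon$, it is at least a positive constant independent of $\varepsilon$.

The proof relies on two properties of the dynamics.

### A. Margins

Put
$$\omega(\beta)=\frac{1-\beta}{2\beta(1-\lambda)}.$$
This function is decreasing, with $|\omega'|\ge1/2$. Let $\omega_-$ and $\omega_+$ be its minimum and maximum on $\bar J$.

Let $X_0=i,X_1,\dots$ be a random walk with transition matrix $W$. Let $T$ be independent of it, with $\mathbb P[T=t]=\lambda(1-\lambda)^{t-1}$ for $t\ge1$. The *footprint* of the walk is $F=\{X_T\}$ under action control, and $F=\{X_1,\dots,X_T\}$ under joint control. For $\mathcal O\subseteq\mathcal V\setminus\mathcal C$, set
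$$p_i=\mathbb P_i[F\cap\mathcal C=\emptyset,\ X_T\in\mathcal O],\qquad b_i=\sum_{j\in\mathcal O}a_{ij},$$
and define the *margin*
$$\mu_i(\mathcal O,\mathcal C,\beta_i)=\tfrac12-p_i+\omega(\beta_i)\left(\tfrac12-b_i\right).\tag{2}$$
A margin cannot decrease when $\mathcal O$ shrinks or $\mathcal C$ grows. The next lemma is proved in Appendix A.

**Lemma 1.** The following are equivalent:

1. $\mathcal C$ is effective.
2. $\mathcal V\setminus\mathcal C$ has a *valid order*: one in which $\mu_i(\mathcal O_i,\mathcal C,\beta_i)>0$ for every $i$, where $\mathcal O_i$ consists of $i$ and all later nodes.
3. Every nonempty $\mathcal O\subseteq\mathcal V\setminus\mathcal C$ contains a node $i$ with $\mu_i(\mathcal O,\mathcal C,\beta_i)>0$.

It follows that supersets of effective sets are effective, and that $m$ and $m_\varepsilon$ are piecewise constant.

### B. Threshold systems

By (2), increasing $\beta$ helps an individual with $b_i>1/2$ and hinders one with $b_i<1/2$. Our constructions exploit these opposite effects through an auxiliary model.

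A *threshold system* is a finite set $\mathcal U$ of *units* with weights $c_{uv}\ge0$, offsets $t_u$, and signs $\sigma_u\in\{-1,0,1\}$. We require $\sum_vc_{uv}\le1/8$ and $|t_u|\le1/4$. At input $\xi$ and slack $\gamma\in\mathbb R$, an inactive unit $u$ *fires*, and then stays active, when
$$\sum_{v\text{ inactive}}c_{uv}<t_u+\sigma_u\xi+\gamma.\tag{3}$$
We call $t_u+\sigma_u\xi$ its *threshold*. A set of initially active units, called *seeds*, is *$(\xi,\gamma)$-contagious* if all units eventually become active.

Put $D=\lceil32\omega_+\rceil$, $d_*=2D\Delta+1$, and
$$\xi(\beta)=\frac{\omega(\beta)}{2d_*}\le\frac1{128\Delta},\qquad\beta\in\bar J.\tag{4}$$

**Lemma 2.** For every threshold system and every $\gamma>0$, there is a network in $\mathscr N_\Delta$ with at most $(2D+2)|\mathcal U|$ nodes and the following properties. Both layers are undirected, and the influence layer is loopless with degrees at most $2D+1$. There are pairwise disjoint node sets $\mathcal C_0$ and $\mathcal V_u$ ($u\in\mathcal U$), with $|\mathcal C_0|=D$, and nodes $i_u\in\mathcal V_u$, such that for every $\beta\in\bar J$:

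1. if $\mathcal S$ is $(\xi(\beta),-\gamma)$-contagious, then $\mathcal C_0\cup\{i_u:u\in\mathcal S\}$ is effective at $\beta$;
2. if $\mathcal C$ is effective at $\beta$, then $\{u:\mathcal C\cap\mathcal V_u\ne\emptyset\}$ is $(\xi(\beta),\gamma)$-contagious.

For rational data, the network can be built in polynomial time.

The proof is in Appendix B.

**Remark 1.** No vanishing bound holds for every individual $\beta$. Take many units with zero weights and threshold $\xi-\xi(\beta^*)$, and apply Lemma 2 with small $\gamma$. Then $m\le D$ slightly below $\beta^*$, while $m\ge n/(2D+2)$ slightly above it. A single jump of this kind affects only a set of nominal values of measure $O(\varepsilon)$. Problem 1 asks whether typical values can be affected.

## IV. Making a Control Set Robust

The following procedure applies to any effective set, for instance one found by the search algorithm of [1].

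> **Algorithm 1 (Padding).** *Input:* a set $\mathcal C$ effective at $\beta$, the error $\varepsilon$, and a rate $\rho$.
>
> 1. Compute a valid order by repeatedly removing a node of positive margin.
> 2. Form a random set $\mathcal P$ containing each node independently with probability $\rho$.
> 3. Return $\mathcal C\cup\mathcal P$, together with every other node $i$ such that $\mu_i(\mathcal O_i\setminus\mathcal P,\mathcal C\cup\mathcal P,\beta')\le0$ for $\beta'=\beta-\varepsilon$ or $\beta'=\beta+\varepsilon$.

Margins are computed by solving linear systems (Appendix A), so the algorithm takes polynomial time. Each margin is affine in $\omega(\beta_i)$. Hence the inherited order is valid for the output under all admissible errors, and the output is always $\varepsilon$-robust at $\beta$.

**Theorem 2.** For every $\varepsilon$ and $\Delta$ there is a rate $\rho$ with the following property. For every $\mathcal G\in\mathscr N_\Delta$ there is a function $h$ on $J$, with average at most $c_2\psi(\varepsilon,\Delta)$, such that Algorithm 1 adds at most $h(\beta)n$ nodes in expectation to any set effective at $\beta\in J$.

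The proof, in Appendix C, separates two kinds of individuals with a small margin. If the resistance that an individual faces is spread over more than $s$ nodes, random padding at rate $2\ln s/s$ probably removes enough of it. Otherwise, the resistance is essentially determined by $s$ nodes. The margin can then be small only on a sparse set of values of $\beta$. For unweighted influence, that set remains sparse up to $s$ of order $\ln\ln(1/\varepsilon)$.

## V. Networks with a Prescribed Critical Mass

If $m$ is monotone, the average of $|m(\beta+\varepsilon)-m(\beta)|/n$ over $J$ is $O(\varepsilon)$. The next theorem shows how far general networks are from this behavior.

**Theorem 3.** For every $\varepsilon$, $\Delta$, and nonempty closed set $K\subseteq J$, there are a network in $\mathscr N_\Delta$ and an integer $m_0$ such that
$$m(\beta)\le m_0\quad\text{for }\beta\in K,$$
$$m(\beta)\ge m_0+c_3\psi(\varepsilon,\Delta)\,n\quad\text{for }\beta\in\bar J\text{ with }\operatorname{dist}(\beta,K)\ge\varepsilon/2.$$
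Both layers are undirected, and the influence layer is loopless with degrees at most $2D+1$.

*Proof of Theorem 1.* The upper bound follows from Theorem 2. For the lower bound, apply Theorem 3 to
$$K=J\cap\bigcup_{k\ge0}[\beta_-+2k\varepsilon,\ \beta_-+2k\varepsilon+\varepsilon/2].$$
Then $|K|\ge|J|/4$. For $\beta\in K$ we have $\operatorname{dist}(\beta+\varepsilon,K)\ge\varepsilon/2$, so
$$m_\varepsilon(\beta)\ge m(\beta+\varepsilon)\ge m(\beta)+c_3\psi(\varepsilon,\Delta)n.$$
Since $m_\varepsilon\ge m$ everywhere, we may take $c_1=c_3/4$. ∎

We now describe the threshold system behind Theorem 3; Appendix D analyzes it. The idea is to make the controller write down the value of $\beta$. A cheap seed set must resemble a codeword that names a short interval meeting $K$. One group of units checks the codeword. A second group checks that the named interval is correct.

*Cells.* Write $\xi(\bar J)=[\xi_0,\xi_0+\ell]$, and put
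$$M=2\Delta,\qquad M_k=2M^{2^{k-1}},\qquad \ell_k=\frac{\ell}{M_1\cdots M_k}=2^{-k}M^{1-2^k}\ell .$$
Let $s\ge1$ be least with $\ell_s\le\varepsilon/(24d_*)$. Since $\ell\le\omega_+/(2d_*)$, we have $2^s=O(\Lambda)$, and therefore
$$\frac{\ln(s+1)}s\ge c_4\psi(\varepsilon,\Delta).\tag{5}$$
Divide $\xi(\bar J)$ into closed *cells* of length $\ell_s$. A cell $I$ has left endpoint $\xi_0+\alpha(I)$, where
$$\alpha(I)=\sum_{k=1}^sI_k\ell_k,\qquad I_k\in\{0,\dots,M_k-1\}.$$
Let $\Omega$ be the set of cells that meet $\xi(K)$.

*Labels.* A label is an element of $\mathcal L=\{-1,1\}^\Omega$. Products and majorities of labels are taken coordinatewise. The label $\chi_{k,a}$ equals $-1$ exactly at the cells with $I_k=a$. The two *half-cubes of a cell $I\in\Omega$* are $\{f:f(I)=1\}$ and $\{f:f(I)=-1\}$.

Let $B$ be a large multiple of $|\mathcal L|^2$, and let $N=B|\mathcal L|$. The system has $7N$ units of three kinds. If a unit is read in several roles, its weights are added.

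*Table units.* There are $B$ numbered copies of each label. Their firing rule is given last.

*Tests.* There are $4N$ tests, divided equally among the triples $(f,f',r)\in\mathcal L^3$. A test gives weight $1/(16B)$ to each copy of $f$ and to each copy of $\operatorname{Maj}(f,f',r)$. Its threshold is $1/(32B)$, so it fires exactly when all these copies are active.

*Probes.* There are $N$ probes of each sign $\pm1$. Each probe has two *gates*, which are table units read with weight $1/32$. For each sign, every table unit is the first gate of one probe and the second gate of one probe, and all ordered pairs of gate labels occur equally often. This is possible because $|\mathcal L|$ divides $B$.

A probe with gate labels $f,f'$ also has, for each $k\le s$, a label $r_k$ and a copy number $j_k$, chosen in Appendix D. For each $a\in\{0,\dots,M_k-1\}$, it reads copy $j_k$ of
$$\operatorname{Maj}(f,f',r_k)\,\chi_{k,a}.\tag{6}$$
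Its weights and threshold are as follows.

| Sign | Weight of (6) | Threshold |
|---|---|---|
| $+1$ | $a\ell_k$ | $\xi-\xi_0+\ell_s$ |
| $-1$ | $(M_k-1-a)\ell_k$ | $\xi_0+\ell-\xi+\ell_s$ |

By (4), these weights sum to at most $\sum_kM_k^2\ell_k/2\le2M\ell\le1/32$. The thresholds lie in $[\ell_s,2\ell]\subseteq(0,1/64]$. Thus the requirements on a threshold system hold, and a probe fires only if both gates are active.

*Firing of table units.* Let $Q\ge80$ be an absolute integer constant, fixed in Appendix D. Define the *score*
$$\Gamma=Q\,\frac{\#\{\text{active tests}\}}{4N}+\frac{\#\{\text{active probes}\}}N.$$
Every table unit fires when $\Gamma\ge\Gamma_0:=3Q/8+1/2$. To put this rule in the form (3), divide the coefficients by $8(Q+2)$ and place the threshold strictly between attainable values of the inactive weight.

## VI. Effectiveness Guarantees on an Interval

Effectiveness at one value of $\beta$ can be decided in polynomial time [1, Theorem 3]. So can $\varepsilon$-robustness: by item 3 of Lemma 1, it suffices to remove, one at a time, nodes whose margins are positive at both $\beta-\varepsilon$ and $\beta+\varepsilon$. A single uncertain value shared by all individuals is harder to handle.

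**Theorem 4.** Let $\lambda$ and the endpoints of $J$ be rational. Problem 2 is coNP-complete, even for networks in $\mathscr N_1$ with both layers undirected and $|\mathcal C|=D$. Moreover, for every $r\ge1$ there is such an instance with $O(r)$ nodes for which $\{\beta\in J:\mathcal C\text{ is effective at }\beta\}$ has at least $2^{r-1}$ connected components.

The proof, in Appendix E, builds a cascade that reads the binary digits of a rescaled input.

## VII. Conclusion

We determined, up to constant factors, the worst-case average cost of protecting a committed minority against errors in the opinion weight, under action control and joint control. The cost vanishes with the error for bounded integer influence weights, but extremely slowly. The lower bound concerns the optimal control sets themselves, so no better algorithm can avoid it.

The networks of Theorem 3 are exponentially large in the number of cells in $\Omega$. Their layers differ, and their communication layers have self-loops and very uneven weights. We do not know the sharp rate when $A=W$, or when $n$ is polynomial in $1/\varepsilon$. Errors in $\lambda$ and control of opinions alone also remain to be treated.

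## Appendix

### A. Proof of Lemma 1

Fix the set $\mathcal O$ of off nodes. The equilibrium opinions are $1-2q_j$, where $q_j=0$ if the opinion of $j$ is controlled, and otherwise
$$q_j=\lambda\mathbf 1_{\mathcal O}(j)+(1-\lambda)(Wq)_j.\tag{7}$$
This system is a contraction. Iterating it gives $(Wq)_i=p_i$ and shows that $q$ is nondecreasing in $\mathcal O$. At these opinions, $\delta_i=4\beta_i(1-\lambda)\mu_i$.

Item 2 implies item 3 by taking the first node of $\mathcal O$. Item 3 implies item 2 by removing one node at a time.

By [1, Theorem 1], the trajectory is nondecreasing and converges to an equilibrium, with actions converging in finite time. Every off node at that equilibrium has $\delta_i\le0$. So item 3 implies item 1.

Finally, suppose that $\mathcal C$ is effective. Let $\mathcal O(t)$ be the off set at time $t$. Induction on (1) shows that $y(t)$ is at most the equilibrium opinion vector for $\mathcal O(t)$. Order the nodes by switching time. If $i$ switches when revising at time $t$, then its margin for $\mathcal O(t)$ is positive, and $\mathcal O_i\subseteq\mathcal O(t)$. The order is therefore valid. ∎

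### B. Proof of Lemma 2

*Influence layer.* Give each unit $u$ a *sensor* $i_u$, joined by edges of weight $\Delta$ to $D$ *relays* and $D$ *anchors* of its own. Attach one more anchor if $\sigma_u=1$, or one more relay if $\sigma_u=-1$, by an edge of weight $1$. Let $\mathcal V_u$ consist of the sensor and its relays.

List all anchors in a sequence. Join two anchors by an edge of weight $\Delta$ when their positions differ by at most $D$. The first anchor is the *root*, and the first $D$ anchors form $\mathcal C_0$. This layer is connected. A sensor whose anchors are on and whose relays are off has $\frac12-b_{i_u}=\sigma_u/(2d_*)$.

*An auxiliary communication matrix.* In $W^0$, every anchor, including the root, puts weight $1$ on the root. For a relay or sensor $i$, we choose $\theta_i\in[1/4,3/4]$ and a probability vector $\varphi_i$ on the other nodes, and set
$$w^0_{ii}=\frac{\theta_i}{\lambda+(1-\lambda)\theta_i},\qquad w^0_{ij}=(1-w^0_{ii})\varphi_{ij}\quad(j\ne i).$$
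If $i$ is off, then $q_i=\lambda+(1-\lambda)p_i$. Substituting this into $p_i=(W^0q)_i$ gives
$$p_i=\theta_i+(1-\theta_i)\sum_j\varphi_{ij}q_j.$$

Assume that the root is on, so that its value of $q$ is $0$. For a relay, take $\theta_i=1/2$ and put all of $\varphi_i$ on the root. An off relay has $p_i=1/2$ and $q_i=q_*:=(1+\lambda)/2$. An on relay has $q_i=0$.

For the sensor $i=i_u$, take $\theta_i=1/2-t_u$. Let $\varphi_i$ put mass $c_{uv}/((1-\theta_i)q_*)$ on the first relay of each unit $v$, and the remainder on the root. The remainder is nonnegative because $(1-\theta_i)q_*\ge1/8$.

Under $W^0$, off nodes have the following margins.

- An anchor whose $D$ predecessors are on has $p_i=0$ and $b_i\le(D+1)/(2D+1)$. Its margin is at least $\frac12-\omega_+/(4D+2)\ge\frac14$.
- A relay has margin $\omega(\beta)/2$ if its sensor is on, and $-\omega(\beta)/2$ otherwise.
- A sensor $i_u$ whose anchors are on and whose relays are off has margin $t_u+\sigma_u\xi(\beta)-\sum_vc_{uv}$. The sum is over the units whose first relay is off.

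*Making the layer undirected.* Give rank $0$ to the root, rank $2$ to sensors, and rank $1$ to all other nodes. Every arc of $W^0$ other than a loop decreases the rank. For every arc $(i,j)$, loops included, set
$$\hat w_{ij}=\hat w_{ji}=\iota^{\operatorname{rank}(i)}w^0_{ij},$$
where $0<\iota<1$. Normalize the rows to obtain $W$. The layer is connected because every node has a path to the root.

Corresponding rows of $W$ and $W^0$ differ by at most $n\iota$ in total variation. Couple the two walks and use $\mathbb ET=1/\lambda$. Every margin then changes by at most $n\iota/\lambda$. Choose $\iota$ to make this less than $\min\{\gamma,\omega_-/2,1/4\}$. For rational data, all entries can be taken of polynomial bit length.

*Item 1.* Order the remaining anchors first, and then the relays of the units in $\mathcal S$. Continue with the other units in their firing order, each sensor followed by its relays. By the margins above, this order is valid.

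*Item 2.* Let $\mathcal S=\{u:\mathcal C\cap\mathcal V_u\ne\emptyset\}$. Enlarge $\mathcal C$ by all anchors and all $\mathcal V_u$ with $u\in\mathcal S$, and take a valid order. Every remaining relay comes after its sensor. So, at the turn of a sensor, its own relays and those of all later sensors are off. Its positive margin implies (3) with slack $\gamma$, when units are ordered as their sensors. ∎

### C. Proof of Theorem 2

Let $\eta=\frac\varepsilon2\max_{\bar J}|\omega'|$. Changing $\beta$ by at most $\varepsilon$ changes any margin by at most $\eta$. We need two lemmas, in which $s\ge1$ is an integer.

**Lemma 3.** Let $\nu$ be a finite measure on the subsets of $\mathcal V$, and let $\mathcal P$ be as in Algorithm 1. At least one of the following holds.

- (a) There is a set $U$ of at most $s$ nodes, each belonging to a set of positive mass, such that $\nu\{F:F\not\subseteq U\}\le s\eta$.
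- (b) The variable $G=\nu\{F:F\cap\mathcal P\ne\emptyset\}$ satisfies $\mathbb P[G<\eta]\le e^{1-\rho s/2}$.

*Proof.* Let $U=\{j:\nu\{F:j\in F\}\ge\eta\}$. If $|U|>s$, then $\mathbb P[G<\eta]\le\mathbb P[\mathcal P\cap U=\emptyset]\le e^{-\rho s}$.

Otherwise, suppose that (a) fails. Assign each $F\not\subseteq U$ to one of its elements outside $U$. The masses $\nu_j$ received by the nodes satisfy $\nu_j<\eta$ and $\sum_j\nu_j>s\eta$. Moreover, $G\ge\sum_{j\in\mathcal P}\nu_j$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\mathbb Ee^{-G/\eta}\le\prod_j\left(1-\frac{\rho\nu_j}{2\eta}\right)\le e^{-\rho s/2}.$$
Markov's inequality gives (b). ∎

**Lemma 4.** For a node $i$, let
$$\Sigma_i=\big\{\mathbb P_i[F\subseteq U,\ X_T\in U']:\ U'\subseteq U\subseteq\mathcal V,\ |U|\le s\big\}.$$
For $0<t\le1$, the points within distance $t$ of $\Sigma_i$ have measure at most $2(s+1)^2(2/\lambda)^st^{2^{-s}}$.

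*Proof.* Let $\pi_j=\mathbb P_i[j\in F]$, so that $\sum_j\pi_j\le1/\lambda$. Put $\tau=t^{2^{-s}}$ and $t_k=\tau^{2^k}$ for $0\le k\le s$.

List $U$ as $j_0,j_1,\dots$ in nonincreasing order of $\pi_j$. Let $k$ be the first index with $\pi_{j_k}<t_k$, or let $k=|U|$ if there is none. Delete $j_k,j_{k+1},\dots$ from $U$ and $U'$. Since $X_T\in F$, the probability changes by at most the probability that $F$ contains a deleted node. This is at most $st_k$.

For $l<k$, there are at most $1/(\lambda t_l)$ choices of $j_l$. So the number of truncated pairs with a given $k$ is at most
$$2^k\prod_{l<k}\frac1{\lambda t_l}=\left(\frac2\lambda\right)^k\frac{\tau}{t_k}.$$
Since $t\le t_k$, intervals of radius $(s+1)t_k$ around the truncated values cover the required set. Summing their lengths over $0\le k\le s$ proves the bound. ∎

*Choice of parameters.* If $\Lambda$ is below a sufficiently large constant, take $h\equiv1$ and any $\rho$. Otherwise, put
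$$s=\lfloor\log_4(\Lambda-16)\rfloor,\qquad\rho=\frac{2\ln s}s.$$
Then $s$ is large and $\varepsilon\le(2\Delta)^{-4^s}$. In particular,
$$(s+1)\eta\le1,\qquad 2s^2\Delta\eta<\omega_-.\tag{8}$$

*Exceptional values of $\beta$.* Let $E_i$ consist of those $\beta\in J$ for which
$$\tfrac12+\omega(\beta)\left(\tfrac12-k/d_i\right)\tag{9}$$
is within $(s+1)\eta$ of $\Sigma_i$, for some integer $0\le k\le s\Delta$ with $2k\ne d_i$. This set does not depend on $\mathcal C$.

For such $k$ we have $|\frac12-k/d_i|\ge1/(4k+2)$, as one sees by treating $d_i\le2k+1$ and $d_i\ge2k+1$ separately. So (9) is monotone in $\beta$, with slope at least $1/(8s\Delta+4)$ in absolute value. By Lemma 4,
$$|E_i|\le(s\Delta+1)(8s\Delta+4)\cdot2(s+1)^2(2/\lambda)^s\big((s+1)\eta\big)^{2^{-s}}=O\!\left(s^4(2/\lambda)^s(2\Delta)^{2-2^s}\right).$$
For large $s$, this is at most $|J|/s$.

*Other values of $\beta$.* Fix $\mathcal C$ effective at $\beta$ and a valid order, and write $\omega=\omega(\beta)$. Evaluate $p_i$, $b_i$, and $\mu_i$ at $(\mathcal O_i,\mathcal C)$. Call $i$ *fragile* if its margin is nonpositive at $\beta-\varepsilon$ or at $\beta+\varepsilon$. Beyond $\mathcal P$, step 3 adds only fragile nodes. A fragile node has $b_i\ne1/2$ and, at $\beta$, has $0<\mu_i\le\eta$.

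Define a measure $\nu$ by giving each set $F_0$ the mass
$$\mathbb P_i[F=F_0,\ F\cap\mathcal C=\emptyset,\ X_T\in\mathcal O_i],$$
and adding mass $\omega a_{ij}$ to $\{j\}$ for each $j\in\mathcal O_i$. Its total mass is $p_i+\omega b_i$. Controlling $\mathcal P$ raises the margin of $i$ at $\beta$ by exactly the variable $G$ of Lemma 3.

Suppose that $i$ is fragile and (a) holds. Then $U\cap\mathcal C=\emptyset$, and
$$\nu\{F:F\subseteq U\}=p'+\omega k/d_i,$$
where $p'=\mathbb P_i[F\subseteq U,X_T\in U\cap\mathcal O_i]\in\Sigma_i$ and $k=\sum_{j\in U\cap\mathcal O_i}\hat a_{ij}\le s\Delta$. Furthermore,
$$(p_i-p')+\omega(b_i-k/d_i)\le s\eta,$$
and both terms are nonnegative.

If $2k=d_i$, then $b_i\ne1/2$ implies $b_i-k/d_i\ge1/d_i\ge1/(2s\Delta)$, contradicting (8). Thus $2k\ne d_i$. Also, (9) exceeds $p'$ by an amount in $(0,(s+1)\eta]$. Hence $\beta\in E_i$.

For $\beta\notin E_i$, a fragile node therefore satisfies (b). If $G\ge\eta$, its margin after padding exceeds $\eta$, and it passes the check in step 3. So it fails that check with probability at most $e/s$. We may take
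$$h(\beta)=\frac{2\ln s+e}s+\frac1n\sum_i\mathbf 1_{E_i}(\beta).$$
Its average is at most $(2\ln s+4)/s=O(\psi(\varepsilon,\Delta))$. ∎

### D. Proof of Theorem 3

We use the notation of Section V. For a real function $z$ on a discrete cube, let $\operatorname{Stab}(z)=\mathbb E[z(f)z(g)]$, where $f$ is uniform and $g$ agrees with $f$ independently in each coordinate with probability $3/4$. Let $\mathsf W_k(z)$ be the sum of the squared Fourier coefficients of degree $k$. Then $\operatorname{Stab}(z)=\sum_k2^{-k}\mathsf W_k(z)$. We use two published results.

- *Hypercontractivity* [18, Ch. 9]: $\operatorname{Stab}(z)\le(\mathbb E|z|^{3/2})^{4/3}$.
- *The Friedgut–Kalai–Naor theorem* [17], [18]: there is an absolute integer $C_F\ge1$ such that every $\{-1,1\}$-valued $z$ differs from a coordinate function, or from the negative of one, on at most a fraction $C_F(1-\mathsf W_1(z))$ of the cube.

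Set $Q=80C_F$. Choose $0<\gamma<\ell_s$ so small that slack $\pm\gamma$ does not change the rules of tests and table units. Probes still need both gates active, since $2\ell+\gamma<1/32$.

Let $H$ be a half-cube of a cell $I$. Call a probe *open* for $H$ if both its gate labels lie in $H$. Exactly $N/4$ probes of each sign are open. For an open probe, the label (6) lies outside $H$ exactly when $a=I_k$. We call these $s$ reads its *keys*. Their total weight is
$$\alpha(I)\ \text{ for sign }+1,\qquad \ell-\ell_s-\alpha(I)\ \text{ for sign }-1.\tag{10}$$

**Lemma 5.** There is an absolute constant $c_0\in(0,1)$ such that, for $\zeta=c_0\ln(s+1)/s$ and all large $B$, the labels $r_k$ and copy numbers $j_k$ can be chosen with the following property. For every half-cube $H$, each sign, and every set $\mathcal Z$ of at most $\zeta N$ table units, at least $\zeta N$ open probes of that sign have no key in $\mathcal Z$.

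*Proof.* Make all choices independently and uniformly. Fix a half-cube $H$ of a cell $I$, a sign, and $\mathcal Z$. Identify the labels outside $H$ with $\{-1,1\}^{\Omega\setminus\{I\}}$. Let $z(g)$ be the fraction of copies of $g$ in $\mathcal Z$. Then $0\le z\le1$ and $\mathbb Ez\le2\zeta$.

For an open probe with gate labels $f,f'$, let $\pi_k(f,f')$ be the probability that its $k$th key is in $\mathcal Z$. Average over the open probes. Away from coordinate $I$, the labels $f,f'$ are then independent and uniform, so $\mathbb E\pi_k=\mathbb Ez\le2\zeta$.

Two independent choices of $r_k$ give uniform labels that agree independently in each remaining coordinate with probability $3/4$. Hence
$$\mathbb E\pi_k^2=\operatorname{Stab}(z)\le(2\zeta)^{4/3}.$$
For small $c_0$, uniformly in $s\ge1$, Markov's inequality gives
$$\mathbb P\big[\max_k\pi_k>\tfrac12\big]\le4s(2\zeta)^{4/3}\le\tfrac14,\qquad \mathbb P\Big[\sum_k\pi_k>8s\zeta\Big]\le\tfrac14 .$$
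Thus, if also $c_0\le1/32$, at least $N/8$ open probes have no key in $\mathcal Z$ with probability
$$\prod_k(1-\pi_k)\ge e^{-16s\zeta}\ge(s+1)^{-1/2}.$$

Different probes are independent. By the Chernoff bound, the probability that fewer than $N/(16\sqrt{s+1})$ open probes have no key in $\mathcal Z$ is at most $\exp(-N/(64\sqrt{s+1}))$.

There are at most $4|\Omega|\exp(N\zeta\ln(e/\zeta))$ choices of $H$, the sign, and $\mathcal Z$. For small $c_0$, again uniformly in $s$,
$$\zeta\le\zeta\ln(e/\zeta)\le3\zeta^{2/3}\le\frac1{128\sqrt{s+1}}.$$
A union bound proves the lemma for large $B$. ∎

Fix these choices, and put $\kappa=\zeta/(4Q)$.

*Step 1: if $\beta\in K$, some set of $N/2$ units is $(\xi(\beta),-\gamma)$-contagious.*

Choose $I\in\Omega$ containing $\xi(\beta)$, and seed all copies of the labels in a half-cube of $I$. A fraction $\frac12\cdot\frac34=\frac38$ of the tests fire. The only inactive inputs of an open probe are its keys. Its threshold exceeds their weight (10) by at least $\ell_s>\gamma$, so it fires.

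The score reaches $\Gamma_0$, and all table units fire. The remaining tests and probes then have no inactive inputs, and they fire too.

*Step 2: if $\beta\in\bar J$ and $\operatorname{dist}(\beta,K)\ge\varepsilon/2$, no set $\mathcal S$ of at most $(\frac12+\kappa)N$ units is $(\xi(\beta),\gamma)$-contagious.*

Tests and probes read only table units. Let all of them fire that can do so while only the seeded table units are active. We show that $\Gamma<\Gamma_0$. Then no further table unit ever fires, which suffices because $|\mathcal S|<N$.

Let $\mathcal T$ be the set of labels all of whose copies are seeded. Write its density as $\frac12-\tau$, so $-\kappa\le\tau\le\frac12$. At most $(\tau+\kappa)N$ tests and probes are seeded. They contribute at most $Q(\tau+\kappa)/4$ to the score.

Put $z=2\mathbf 1_{\mathcal T}-1$, so that $\mathbb Ez=-2\tau$. Parseval's identity gives
$$\operatorname{Stab}(z)\le4\tau^2+\tfrac12\mathsf W_1(z)+\tfrac14\big(1-4\tau^2-\mathsf W_1(z)\big).$$
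The fraction of tests that satisfy their firing rule is therefore
$$\operatorname{Stab}(\mathbf 1_{\mathcal T})=\tfrac14-\tau+\tfrac14\operatorname{Stab}(z)\le\tfrac38-\tau+\tfrac34\tau^2-\tfrac1{16}\big(1-\mathsf W_1(z)\big).$$

By the Friedgut–Kalai–Naor theorem, there is a half-cube $H$ of some cell $I\in\Omega$ such that $\mathcal T\triangle H$ has density $\vartheta\le C_F(1-\mathsf W_1(z))$. The seeds and the tests together thus contribute at most
$$Q\left(\tfrac38-\tfrac34\tau(1-\tau)+\tfrac14\kappa\right)-5\vartheta\le\tfrac38Q+\tfrac{11}8Q\kappa-5\vartheta.\tag{11}$$

Let $\mathcal Z$ be the set of seeded table units with labels outside $H$. At least $(\frac12-\vartheta)N$ seeds have labels in $H$, so $|\mathcal Z|\le(\kappa+\vartheta)N$. A probe that fires is open or has a gate in $\mathcal Z$. There are at most $N/2+4|\mathcal Z|$ such probes.

Next, $\xi(\beta)$ is at distance at least $\varepsilon/(8d_*)\ge3\ell_s$ from $\xi(K)$, and hence at least $2\ell_s$ from $I$. Consider sign $+1$ if it lies to the left of $I$, and sign $-1$ otherwise. For this sign, the key weight (10) exceeds the threshold by at least $\ell_s>\gamma$. An open probe of this sign with no key in $\mathcal Z$ has all its keys inactive, so it cannot fire. If $\kappa+\vartheta\le\zeta$, Lemma 5 supplies at least $\zeta N$ such probes.

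Combining these counts with (11),
$$\Gamma-\Gamma_0\le\left(\tfrac{11}8Q+4\right)\kappa-\vartheta-\zeta\,\mathbf 1[\kappa+\vartheta\le\zeta]\le2Q\kappa-(\zeta-\kappa)<0.$$

*Step 3: the network.*

Take $B$ so large that also $\kappa N\ge2D$, and apply Lemma 2. The network has $n\le14(D+1)N$ nodes. By Step 1, $m(\beta)\le m_0:=N/2+D$ on $K$. For the values of $\beta$ in Step 2,
$$m(\beta)>\left(\tfrac12+\kappa\right)N\ge m_0+\frac{\kappa n}{28(D+1)}.$$
By (5), $\kappa$ is at least a constant multiple of $\psi(\varepsilon,\Delta)$. ∎

### E. Proof of Theorem 4

*Membership.* By Lemma 1, the answer is negative exactly when there are a nonempty $\mathcal O\subseteq\mathcal V\setminus\mathcal C$ and a $\beta\in J$ for which all margins in $\mathcal O$ are nonpositive. Given $\mathcal O$, solve (7). What remains is a system of rational linear inequalities in the single variable $\omega(\beta)$. So $\mathcal O$ is a certificate that can be checked in polynomial time.

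*Hardness.* Take $\Delta=1$. Let $\Phi$ be a disjunction of $m'$ terms, each a conjunction of at most three literals in $r$ variables. Deciding whether $\Phi$ is a tautology is coNP-complete.

Write $\xi(J)=[\xi_1,\xi_1+\ell']$ and $\xi=\xi_1+\ell'x$, with $x\in[0,1]$. Introduce literal units $u_k^1,u_k^0$ for $k\le r$, one unit for each term, and an output unit $o$. Let $[v]$ be $1$ if $v$ is inactive and $0$ otherwise. The firing rules are
$$\begin{aligned}
u_k^1:&\quad [o]+\sum_{j<k}2^{-j}[u_j^0]<1+x-2^{-k}+2^{-r-2},\\
u_k^0:&\quad [o]+\sum_{j<k}2^{-j}[u_j^1]<1+(1-x)-2^{-k}+2^{-r-2},\\
\text{a term}:&\quad 3[o]+\sum_{\text{its literals }v}[v]<\tfrac72,\\
o:&\quad \frac1{m'}\sum_{\text{terms }v}[v]<1-\frac1{2m'}.
\end{aligned}$$
Multiplied by $\ell'\le1/128$, these rules form a threshold system. Unit $o$ fires as soon as one term is active, after which all units fire. Until then, a term fires only when all its literals are active.

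For $v\in\{0,1\}^r$, let $I(v)$ be the closed interval of length $2^{-r}$ with left endpoint $\sum_jv_j2^{-j}$. Start with no seeds.

If $x\in I(v)$, the units $u_k^{v_k}$ fire in turn. For $v_k=1$, this follows from $[u_j^0]\le v_j$ for $j<k$ and from $x\ge\sum_{j\le k}v_j2^{-j}$. The case $v_k=0$ is symmetric under $x\mapsto1-x$.

If $x$ is the midpoint of $I(v)$, no false literal fires while $o$ is inactive. Indeed, suppose that the first to do so is $u_k^1$, with $v_k=0$. At that moment $[u_j^0]\ge v_j$ for all $j$, while
$$x\le\sum_{j<k}v_j2^{-j}+2^{-k}-2^{-r-1}.$$
So its rule fails by at least $2^{-r-2}$. The other case is symmetric.

The empty set is therefore contagious throughout $I(v)$ if $\Phi(v)$ is true, and is not contagious at the midpoint if $\Phi(v)$ is false. Both conclusions survive slack $\pm\gamma$ with $\gamma=\ell'2^{-r-3}/m'$. By Lemma 2, $\mathcal C_0$ is effective throughout $J$ exactly when $\Phi$ is a tautology.

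Finally, take $\Phi(v)=v_r$. The network has $O(r)$ nodes, and its $2^{r-1}$ true intervals are separated by midpoints at which $\mathcal C_0$ fails. ∎
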